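# NONDEGENERATE EUCLIDEAN MULTIFACILITY LOCATION IS P-COMPLETE AT INVERSE POLYNOMIAL ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton accelerations of the Weiszfeld algorithm solve one weighted least squares problem per iteration, and in experiments their iteration counts hardly depend on the problem size. We prove that, unless P = NC, no method whose iterations take polylogarithmic parallel time can guarantee a polylogarithmic count. Fix three noncollinear rational points in the plane as the existing facilities, and let the weights be nonnegative integers with sum $m$, written in unary. It is P-complete to compute the optimal cost with absolute error one, or to locate a specified facility within a fixed small distance. This holds even when the solution is unique, linked facilities are at least $1/m$ apart at the solution, and the Hessian there has condition number $O(m^2)$. The main step encodes any Boolean circuit by linear equations in nonnegative variables, with polynomial size and a polynomial error bound. It also shows that approximating the value of a matrix game with bounded entries to inverse polynomial accuracy is P-complete.

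**Key Words.** location problem, Euclidean distance, Weiszfeld method, Newton method, parallel complexity, error bound

## 1. Large-scale Location Problems

Fermat asked for the point nearest, in total distance, to three given points. In the multifacility version of his problem, many points are sought at once and the distances between them are charged as well. We keep three existing facilities $c_1,c_2,c_3\in\Re^2$ and place new facilities $x_1,\dots,x_{nloc}\in\Re^2$ by solving

$$
\min_x\ \psi(x)\stackrel{\rm def}{=}\sum_{i=1}^{nloc}\sum_{j=1}^{3}w_{ij}\|x_i-c_j\|+\sum_{i<j}\omega_{ij}\|x_i-x_j\|. \tag{1}
$$

A pair of facilities with positive weight is a *link*. The weights are nonnegative integers, and their sum $m$ is the size of the problem. Thus (1) is a sum of $m$ Euclidean norms with unit weights.

The classical method is the Weiszfeld algorithm [19], extended to several facilities by Miehle [13]. Its iterations are simple but its convergence can be slow. Second order methods were developed by Overton [14] and by Calamai and Conn [2]. Li [11] proposed the N-Weiszfeld algorithm, which passes from Weiszfeld steps to Newton steps at the price of one weighted least squares solve per iteration. She found that the iteration count barely grew with the size of her random test problems, and she recommended the method for large-scale and parallel computation. By contrast, the interior point guarantee of Xue and Ye [20] contains a factor $\sqrt m$.

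Can some acceleration of this kind guarantee an iteration count that is nearly independent of $m$? One might hope so at least when no linked facilities coincide at the solution, the Hessian is reasonably conditioned, and only $O(\log m)$ digits are required.

In this paper we show that the answer is no, unless P = NC. We reduce circuit evaluation to problems (1) in which every link has length at least $1/m$ at the unique solution and the Hessian there has condition number $O(m^2)$. The output of the circuit can be read from the optimal cost, known with absolute error one. It can also be read from the position of one facility, known to a fixed accuracy. The resulting lower bound applies to every method whose individual iterations parallelize, as least squares solves do.

The standard hardness results do not reach this regime. Linear programming is P-complete [4], even to approximate [17], but those reductions rely on essentially exact feasibility: a constraint error can be multiplied at every gate. They leave open an algorithm with $(\log m)^{O(1)}\log(1/\epsilon)$ iterations. Maximum flow is P-complete with exponentially large capacities [6], but has fast randomized parallel algorithms with unary capacities [10]. Reductions from linear programming to particular network problems [3, 16] transfer whatever hardness the linear program has at a comparable accuracy, so they do not supply the missing step.

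The closest earlier work that we know concerns interactive proofs. Feige and Kilian [5] encoded exponential time computations in refereed games. Kalai, Raz and Rothblum [9] constructed proofs that are sound against no-signaling provers. Kalai, Raz and Regev [8] used these to prove hardness of approximating linear programs over a fixed polyhedron, by a reduction of quasipolynomial size. We take from this work the idea of checking a computation through polynomial fingerprints and locally consistent distributions; the latter also underlie the relaxations of Sherali and Adams [18]. Our encoding has polynomial size as well as a polynomial error bound. We know of no earlier encoding with both properties.

In §2 we describe the problems and methods under consideration. In §3 we construct the linear system for a circuit, and in §4 we prove its error bound. In §5 we show how facilities in a triangle perform addition. The main theorem is proved in §6 and its computational consequences are drawn in §7. We conclude in §8.

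We use the following notation. The points $c_1,c_2,c_3$ are fixed, rational and noncollinear. Their convex hull is $\mathcal T$ and their centroid is $g$. We write $x\in\mathcal T$ when every new facility lies in $\mathcal T$. The norm $\|\cdot\|$ is Euclidean. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend at most on $c_1,c_2,c_3$.

## 2. Regular Problems and Parallel Iterations

Suppose that every new facility is linked to all three existing facilities. The function $y\mapsto\sum_j\|y-c_j\|$ is strictly convex and coercive, so (1) has a unique solution $x^*$. Projection onto $\mathcal T$ lengthens no link, so $x^*\in\mathcal T$. Put $\psi^*=\psi(x^*)$.

We call such a problem *regular* if every link has length at least $1/m$ at $x^*$. A regular problem is nondegenerate in the sense of [11], and locally it presents no difficulty.

**LEMMA 1.** *There is a constant $\mu>0$ such that, for every regular problem, $\psi$ is $\mu$-strongly convex on $\mathcal T$ and the eigenvalues of $\nabla^2\psi(x^*)$ lie in $[\mu,2m^2]$. Newton's method converges quadratically from a ball of radius $\Omega(m^{-3})$ about $x^*$.*

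*Proof.* The second derivative of $\|r\|$ in a direction $\xi$ is $\det[r,\xi]^2/\|r\|^3$, which is at most $\|\xi\|^2/\|r\|$. Summing over the links gives the upper bound.

Let $D$ be the diameter of $\mathcal T$ and $H$ its least width. For a unit vector $\xi$, two of the three numbers $\det[y-c_j,\xi]$ differ by at least $H$. Hence the second derivative of $\sum_j\|y-c_j\|$ in the interior of $\mathcal T$ is at least $\mu=H^2/(2D^3)$. This gives strong convexity and the lower bound.

Within distance $1/(4m)$ of $x^*$, every link has length at least $1/(2m)$. The Hessian therefore has Lipschitz constant $O(m^3)$ there, and the usual local analysis of Newton's method applies. ■

Recall that NC consists of the problems solved by logarithmic-space uniform Boolean circuits of polynomial size and polylogarithmic depth. We call an iterative method *parallel* if its state has a fixed polynomial number of bits, and if its initialization, one iteration, and the extraction of the current point are each computed by such circuits.

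Arithmetic, square roots to polynomially many bits, comparisons, and the solution of nonsingular rational linear systems can all be performed in this way; see [1, 7]. An iteration may therefore form weights from residuals and multipliers, solve weighted least squares problems, and test polynomially many stepsizes. With numbers rounded to polynomially many bits, the definition covers the Weiszfeld algorithm, the N-Weiszfeld algorithm and the standard primal-dual interior point iterations.

Our reductions start from the *circuit value problem*. Its input is a list of gates, each a constant $0$ or $1$ or the NAND of two earlier gates. The task is to find the value $\chi$ of a designated NAND gate. This problem is P-complete under logarithmic-space reductions [7]. We call an approximation task P-complete if it can be performed in polynomial time and the circuit value problem reduces to it.

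## 3. A Linear System for a Circuit

Our variables will be probabilities of assignments to small sets of fingerprints of the computation.

Let the circuit have $T_0\ge16$ gates, and put

$$
k=\lceil\sqrt{\log_2T_0}\,\rceil,\qquad L=\lceil\log_kT_0\rceil,\qquad T=k^L .
$$

Append constant gates until there are $T\le kT_0$ gates. Let $q$ be the least prime with $q\ge10k^2L$, and let $\mathbb F$ be the field of order $q$. Since $q\le20k^2L$ and $L\le k^2$, we have $\log q=O(\log k)$. Therefore

$$
q^{L+k}=T^{O(1)}. \tag{2}
$$

Place the gates, in order, at the leaves of a complete $k$-ary tree. The leaves have level $0$ and the root has level $L$. Nodes on one level are ordered from left to right. The children of $u$ are denoted by $ui$, $0\le i<k$.

A *key* is a vector $\kappa=(\alpha_1,\dots,\alpha_L,\beta_1,\dots,\beta_L)\in\mathbb F^{2L}$. We introduce formal *symbols*, each with a defining *rule* over $\mathbb F$. A leaf $t$ has a symbol $F_t$. Its rule sets $F_t$ to the prescribed constant if $t$ is a constant gate, and is

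$$
F_t=1-F_sF_{s'} \tag{3}
$$

if $t$ has inputs $s,s'$. For a node $u$ of level $j\ge1$ and a key $\kappa$, there are symbols with the rules

$$
F_u^\kappa=\sum_{i=0}^{k-1}\alpha_j^{\,i}F_{ui}^\kappa,\qquad
S_{ui}^\kappa=\sum_{i'=0}^{i-1}\beta_j^{\,i'}F_{ui'}^\kappa\quad(0\le i<k). \tag{4}
$$

Here $F_t^\kappa=F_t$ for a leaf, and $0^0=1$.

A symbol is indexed only by the part of the key that it uses. Thus $F_u^\kappa$ is indexed by $(u,\alpha_1,\dots,\alpha_j)$, and $S_{ui}^\kappa$ by $(ui,\alpha_1,\dots,\alpha_{j-1},\beta_j)$. Keys that agree on these entries give the same symbol. The rules assign a unique *true value* to every symbol.

A *block* is a set of one of two kinds, formed with a single key $\kappa$:

- the symbols $F_v^\kappa,S_v^\kappa$ along a path from a leaf to the root (the root has no symbol $S$);
- the symbol $F_u^\kappa$ of an internal node together with all the symbols $F_{ui}^\kappa,S_{ui}^\kappa$ of its children.

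A *window* is any subset of a union of six blocks. An assignment $\sigma:W\to\mathbb F$ on a window $W$ is *admissible* if it obeys every rule whose symbols all lie in $W$.

Introduce a variable $p_{W,\sigma}$ for each window and each admissible assignment on it. Impose the equations

$$
p_\emptyset=1,\qquad
p_{W,\sigma}=\sum_{\sigma':\ \sigma'|_W=\sigma}p_{W',\sigma'}\quad\text{for all windows }W\subsetneq W'\text{ and admissible }\sigma. \tag{5}
$$

We write (5) as $Mp=b$. The entries of $M$ are $0$ and $\pm1$.

One solution is the vector $\bar p$ that equals one at the true assignment of each window and zero elsewhere. If $\nu$ is the number of windows, then $\|\bar p\|_1=\nu$. Let $p_{\rm out}$ be the variable whose window is the single output symbol and whose assignment is $1$. Then $\bar p_{\rm out}=\chi$.

**LEMMA 2.** *The system (5) has size $T^{O(1)}$ and can be constructed in logarithmic space.*

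*Proof.* A block has $O(L+k)$ symbols and is described by a node and a key. A window is described by six blocks and a subset of their symbols. An assignment consists of $O(L+k)$ field elements. By (2), all these descriptions have $O(\log T)$ bits.

The symbols of a window can be generated one at a time from its description. Hence inclusion, equality and admissibility can be tested in logarithmic space. Represent each window by its first description, and enumerate the variables and equations. No true values are needed. ■

## 4. A Polynomial Error Bound

We now show that a nonnegative approximate solution of (5) is close to $\bar p$. The idea is to use a random key to search for the first gate with a wrong value. A gate found in this way has a wrong input, so a second, independent search will usually find an earlier gate. But the two searches are symmetric, and each cannot usually finish to the left of the other.

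The result is Theorem 5. We first fix some terminology and prove two lemmas.

Fix $p\ge0$ and put $\delta=\|Mp-b\|_1$. Regard $p_W$ as a nonnegative measure on the admissible assignments of $W$. The *discrepancy* of a symbol is its assigned value minus its true value. The symbol is *wrong* if the discrepancy is nonzero, and *right* otherwise. Since the rules (4) are linear, discrepancies obey them too.

An *event* $G$ is a Boolean combination of statements that symbols are wrong, where the set $W(G)$ of symbols mentioned is a window. Define

$$
P(G)=p_{W(G)}(G)\ge0 .
$$

We say that a window $W$ *decides* $G$ if $W\cup W(G)$ is a window, and the rule of each symbol in $W(G)\setminus W$ expresses it through symbols of $W$. We can then evaluate $G$ on an assignment of $W$ by computing the missing symbols. Applying (5) to $W$ and to $W(G)$, each as a subset of their union, gives

$$
|P(G)-p_W(G)|\le2\delta . \tag{6}
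$$

The function $P$ need not come from a global probability distribution. Every comparison below is made in one window that decides the events concerned, and is transferred to $P$ by (6).

For a node $u$, let $E_u^\kappa$ be the following event: along the path from $u$ to the root, including $u$, every $F_v^\kappa$ is wrong and every $S_v^\kappa$ is right. We write $\mathbb E_\kappa$ for the average over all keys. The letters $s,t$ denote leaves.

**LEMMA 3.** *Let $G$ be a fixed event whose symbols lie in three blocks. Then*

$$
\mathbb E_\kappa\sum_tP(G\wedge E_t^\kappa)\le\tfrac98P(G)+O(T\delta).
$$

*Proof.* Let $u$ have level $j\ge1$, and fix all entries of $\kappa$ except $\beta_j$. Neither the event $G\wedge E_u^\kappa$ nor the window

$$
W=W(G)\cup W(E_u^\kappa)\cup\{F_{ui}^\kappa:0\le i<k\}
$$

depends on $\beta_j$. For every $\beta_j$, this window decides all the events $G\wedge E_{ui}^\kappa$.

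Take an admissible assignment of $W$ satisfying $G\wedge E_u^\kappa$, and let $d_i$ be the discrepancy of $F_{ui}^\kappa$. Then $E_{ui}^\kappa$ holds exactly when

$$
d_i\ne0\quad\text{and}\quad\sum_{i'<i}\beta_j^{\,i'}d_{i'}=0 .
$$

For each wrong child after the first, the sum is a nonzero polynomial in $\beta_j$ of degree less than $k$. It vanishes for at most a fraction $k/q$ of the values of $\beta_j$. So the average number of children satisfying $E_{ui}^\kappa$ is at most $1+k^2/q$.

Integrate with respect to $p_W$, use (6), and average over the rest of the key. This gives

$$
\mathbb E_\kappa\sum_iP(G\wedge E_{ui}^\kappa)\le(1+k^2/q)\,\mathbb E_\kappa P(G\wedge E_u^\kappa)+O(k\delta).
$$

At the root, $P(G\wedge E_{\rm root}^\kappa)\le P(G)+O(\delta)$. Sum over each level and descend to the leaves. There are at most $2T/k$ internal nodes, and $(1+k^2/q)^L\le e^{1/10}<9/8$. ■

**LEMMA 4.** *Let $G$ be a fixed event whose symbols lie in three blocks, and suppose that $G$ includes the requirement that $F_s$ is wrong. Then*

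$$
\mathbb E_\kappa\sum_{t\le s}P(G\wedge E_t^\kappa)\ge\tfrac9{10}P(G)-O(T\delta).
$$

*Proof.* Let $s=v_0,v_1,\dots,v_L$ be the path to the root. Let $D_j^\kappa$ be the event that $G$ holds and $F_{v_0}^\kappa,\dots,F_{v_j}^\kappa$ are all wrong. Thus $D_0^\kappa=G$.

We first move up the tree. Fix all entries of $\kappa$ except $\alpha_j$. The event $D_{j-1}^\kappa$ does not depend on $\alpha_j$. Neither does the window formed by its symbols and the symbols $F$ of the children of $v_j$, and this window decides $D_j^\kappa$.

On an assignment satisfying $D_{j-1}^\kappa$, the child $v_{j-1}$ is wrong. The discrepancy of $F_{v_j}^\kappa$ is then a nonzero polynomial in $\alpha_j$ of degree less than $k$. Consequently

$$
\mathbb E_\kappa P(D_j^\kappa)\ge(1-k/q)\,\mathbb E_\kappa P(D_{j-1}^\kappa)-O(\delta).
$$

Since $(1-k/q)^L\ge9/10$, we obtain

$$
\mathbb E_\kappa P(D_L^\kappa)\ge\tfrac9{10}P(G)-O(L\delta). \tag{7}
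$$

Now fix $\kappa$ and move down the tree. Let $u\le v_j$ be a node of level $j\ge1$. Work in the window consisting of the symbols of $D_L^\kappa$, those of $E_u^\kappa$, and the block of $u$ and its children. These lie in $4+1+1$ blocks.

Suppose that $D_L^\kappa\wedge E_u^\kappa$ holds. Then $F_u^\kappa$ is wrong, so $u$ has a wrong child. For its first wrong child $ui$, the symbol $S_{ui}^\kappa$ is right, and hence $E_{ui}^\kappa$ holds. Moreover $ui\le v_{j-1}$. This is automatic if $u<v_j$, and if $u=v_j$ it holds because $v_{j-1}$ is wrong. Therefore

$$
P(D_L^\kappa\wedge E_u^\kappa)\le\sum_{i:\ ui\le v_{j-1}}P(D_L^\kappa\wedge E_{ui}^\kappa)+O(k\delta).
$$

At the root the left side is $P(D_L^\kappa)$. Descending to the leaves gives

$$
P(D_L^\kappa)\le\sum_{t\le s}P(D_L^\kappa\wedge E_t^\kappa)+O(T\delta)
\le\sum_{t\le s}P(G\wedge E_t^\kappa)+O(T\delta).
$$

Average over $\kappa$ and use (7). ■

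**THEOREM 5.** *There is an absolute constant $C$ such that every $p\ge0$ satisfies*

$$
\|p-\bar p\|_\infty\le CT^4\,\|Mp-b\|_1 .
$$

*Proof.* With independent keys $\kappa$ and $\kappa'$, define

$$
Z=\mathbb E_\kappa\sum_tP(E_t^\kappa),\qquad
\pi_{tt'}=\mathbb E_\kappa\mathbb E_{\kappa'}P(E_t^\kappa\wedge E_{t'}^{\kappa'}).
$$

The matrix $\pi$ is nonnegative and symmetric. Apply Lemma 3 with $G=E_t^\kappa$ and random key $\kappa'$. Averaging over $\kappa$ and summing over $t$ gives

$$
\sum_{t,t'}\pi_{tt'}\le\tfrac98Z+O(T^2\delta). \tag{8}
$$

If $t$ is a constant gate, no admissible assignment makes $F_t$ wrong, so $P(E_t^\kappa)=0$. Otherwise let $s,s'<t$ be its inputs. By (3), in a window containing these inputs and the symbols of $E_t^\kappa$, the event $E_t^\kappa$ is the disjoint union of

$$
G_1=E_t^\kappa\wedge(F_s\text{ wrong}),\qquad
G_2=E_t^\kappa\wedge(F_s\text{ right})\wedge(F_{s'}\text{ wrong}).
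$$

The symbols of each event lie in three blocks. Apply Lemma 4 to both and add the results, using (6). For either kind of gate we obtain

$$
\mathbb E_{\kappa'}\sum_{t'<t}P(E_t^\kappa\wedge E_{t'}^{\kappa'})\ge\tfrac9{10}P(E_t^\kappa)-O(T\delta).
$$

It follows that

$$
\sum_{t'<t}\pi_{tt'}\ge\tfrac9{10}Z-O(T^2\delta). \tag{9}
$$

By symmetry, the left side of (8) is at least twice the left side of (9). Since $9/5>9/8$, we conclude that $Z=O(T^2\delta)$.

Next apply Lemma 4 to the event that a given $F_s$ is wrong. It gives

$$
\tfrac9{10}P(F_s\text{ wrong})\le Z+O(T\delta)=O(T^2\delta).
$$

A symbol in (4) can be wrong only if a symbol on the right side of its rule is wrong. Applying this down the tree, with an error $O(k\delta)$ at each internal node, shows that $P(X\text{ wrong})=O(T^3\delta)$ for every symbol $X$.

A window $W$ has $O(T)$ symbols. Hence $p_W$ gives total mass $O(T^4\delta)$ to the assignments other than the true one. By the equations (5) involving the empty window, the total mass of $p_W$ is within $\delta$ of one. The bound follows. ■

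**Remark 1.** The symmetry argument tolerates a search that fails with small constant probability. This is why a field of polylogarithmic size suffices. The symbols $S$ let a search record two field elements per level instead of all $k$ children. These two facts keep the system polynomial in size.

## 5. Addition with Three Existing Facilities

An *additive system* has real variables $z_0,z_1,\dots$, the equations $z_0=0$ and $z_1=1$, and further equations of the form $z_{a_1}+z_{a_2}=z_{a_3}$. We represent it by a location problem. The geometry is the classical construction of a sum from three families of parallel lines. What must be arranged is that the lines move at no cost.

We use directed links, called *arcs*. An arc $e$ has a residual $r_e$, equal to its head minus its tail, and a prescribed nonzero multiplier $\lambda_e\in\Re^2$. Reversing an arc negates both vectors.

A network is *balanced* if, at each new facility, the multipliers of the incident arcs sum to zero when all are directed outward. In that case $\psi_0=\sum_e\lambda_e^Tr_e$ does not depend on $x$, and

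$$
\sum_e\|\lambda_e\|\,\|r_e\|=\psi_0+\Delta(x),\qquad
\Delta(x)\stackrel{\rm def}{=}\sum_e\big(\|\lambda_e\|\,\|r_e\|-\lambda_e^Tr_e\big). \tag{10}
$$

Each term of $\Delta$ is nonnegative. It vanishes exactly when $r_e$ is a nonnegative multiple of $\lambda_e$. Balance is preserved by superimposing networks. It is also preserved by subdividing an arc into two arcs with the same multiplier.

Let $o=\sum_jo_jc_j$ be an interior point of $\mathcal T$, with barycentric coordinates $o_j$. We use two small networks.

- A *tripod at $o$* joins one new facility to each $c_j$ by an arc with multiplier $o_j(c_j-o)$. These multipliers sum to zero.
- A *loop about $o$* has three new facilities $v_1,v_2,v_3$. A spoke runs from $v_j$ to $c_j$ with multiplier $o_j(c_j-o)$. For each pair $j<j'$, a side runs from $v_j$ to $v_{j'}$ with multiplier $o_jo_{j'}(c_{j'}-c_j)$.

A loop is balanced because

$$
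o_j(c_j-o)+\sum_{j'}o_jo_{j'}(c_{j'}-c_j)=0 .
$$

Its contribution to $\Delta$ vanishes at $v_j=c_j+\theta(o-c_j)$ for every $\theta\in[0,1]$. A loop of *type $i$* is a loop about the point $o^i$ whose $i$th barycentric coordinate is $1/2$ and whose other coordinates are $1/4$.

Given an additive system, create three new facilities $v^{a,i}_1,v^{a,i}_2,v^{a,i}_3$ for each variable index $a$ and each type $i$. Consider the triples $(a_1,a_2,a_3)$ of its additions, together with $(a,0,a)$ and $(0,a,a)$ for every $a$. For each such triple:

1. Create a new facility $y_{a_1a_2a_3}$.
2. For $i=1,2,3$, add a copy of the arcs of a loop of type $i$ on the facilities $v^{a_i,i}_1,v^{a_i,i}_2,v^{a_i,i}_3$.
3. In the copy of type $i$, subdivide the side opposite $v_i^{a_i,i}$ by $y_{a_1a_2a_3}$.

Finally, attach to $y_{000}$ a tripod at $g$, and to $y_{101}$ a tripod at $g+(c_1-c_3)/12$.

The network is balanced and has size linear in that of the system. Its multipliers belong to a fixed finite set of rational vectors. For any vector $z$, define a placement $x(z)$ by

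$$
\begin{aligned}
v_j^{a,i}&=c_j+\theta_a^i(o^i-c_j),\qquad
\theta_a^1=\theta_a^2=\tfrac23+\tfrac{z_a}6,\quad\theta_a^3=\tfrac23-\tfrac{z_a}6,\\
y_{a_1a_2a_3}&=g+\tfrac{z_{a_1}}{12}(c_1-c_3)+\tfrac{z_{a_2}}{12}(c_2-c_3).
\end{aligned} \tag{11}
$$

**LEMMA 6.**

*(i) If $z$ solves the additive system and has entries in $[0,1]$, then $x(z)\in\mathcal T$ and $\Delta(x(z))=0$. At $x(z)$, every arc has length $\Omega(1)$ and every new facility is at distance $\Omega(1)$ from each $c_j$.*

*(ii) If $x\in\mathcal T$ and $\Delta(x)\le\eta^2$ with $\eta\geq0$, there is a vector $z$ that violates each equation by $O(\eta)$ and for which each facility of $x$ is within $O(\eta)$ of its position in $x(z)$.*

*Proof.* (i) Every $\theta_a^i$ lies in $[1/2,5/6]$. So the residuals of the spokes and of the undivided sides are positive multiples of their multipliers, with length $\Omega(1)$. The same is true for the two tripods.

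In a loop of type $i$ with parameter $\theta$, the side opposite $v_i$ consists of the points whose $i$th barycentric coordinate is $\theta/2$ and whose other coordinates are at least $\theta/4$. Every triple satisfies $z_{a_1}+z_{a_2}=z_{a_3}$, so the $i$th coordinate of $y_{a_1a_2a_3}$ is $\theta_{a_i}^i/2$ for each $i$. All three coordinates are at least $1/4$, whereas $\theta/4\le5/24$. Hence this facility lies on each of the three sides it subdivides, at distance $\Omega(1)$ from their ends. Every barycentric coordinate of every new facility is at least $1/8$, which proves the remaining claims.

(ii) For a unit vector $\xi$ we have

$$
\big\|r-\|r\|\xi\big\|^2=2\|r\|\big(\|r\|-\xi^Tr\big).
$$

Residuals are bounded on $\mathcal T$. Hence each $r_e$ is within $O(\eta)$ of the line spanned by $\lambda_e$. By adding its two parts, the same holds for a subdivided side.

In a loop about $o$, the spokes give $v_j=c_j+\theta_j(o-c_j)+O(\eta)$ for some numbers $\theta_j$. Then

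$$
v_{j'}-v_j=(1-\theta_{j'})(c_{j'}-c_j)+(\theta_{j'}-\theta_j)(o-c_j)+O(\eta).
$$

The vectors $c_{j'}-c_j$ and $o-c_j$ are independent, so the sides force $\theta_{j'}-\theta_j=O(\eta)$. Thus the facilities with label $(a,i)$ have, up to $O(\eta)$, a common parameter. Write it as $2/3+\zeta_a^i/6$.

The $i$th barycentric coordinate is constant in the direction of the side opposite $v_i$. So the $i$th coordinate of $y_{a_1a_2a_3}$ is $1/3+\zeta^i_{a_i}/12+O(\eta)$. The coordinates sum to one, and therefore

$$
\zeta^1_{a_1}+\zeta^2_{a_2}+\zeta^3_{a_3}=O(\eta). \tag{12}
$$

A tripod at $o$ holds its facility within $O(\eta)$ of three distinct lines through $o$, and hence within $O(\eta)$ of $o$. It follows that $\zeta_0^i=O(\eta)$ for all $i$ and that $\zeta_1^1=1+O(\eta)$.

Set $z_a=\zeta_a^1$. Equation (12) for $(a,0,a)$ and $(0,a,a)$ gives $\zeta_a^3=-z_a+O(\eta)$ and $\zeta_a^2=z_a+O(\eta)$. For the other triples it gives the additions, with error $O(\eta)$. All positions now agree with (11) up to $O(\eta)$. ■

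## 6. Completeness of Regular Location Problems

It remains to enforce $p\ge0$ without making linked facilities coincide. The equations (5) fix the sum of the entries of $p$ at $\nu$. On their solution set, nonnegativity is therefore equivalent to minimality of $\|p\|_1$. We approximate each $|p_a|$ by the distance from a point on a line to a point slightly off that line.

First convert (5) to an additive system. Its variables are $z_0$, $z_1$, the entries of $p$, and partial sums. Replace $p_\emptyset=1$ by $z_0+z_1=p_\emptyset$. Replace each equation $p_a=p_{a_1}+\dots+p_{a_r}$ by

$$
s_{i-1}+p_{a_i}=s_i\quad(1\le i\le r),\qquad s_r+z_0=p_a,
$$

where $s_0$ stands for $z_0$ and the other $s_i$ are new variables.

Let $n$ be the least power of two that exceeds $T$, the number of variables, the number of equations, and a sufficiently large constant. Then $n=T^{O(1)}$. Starting from $z_1$, append a chain of $9\log_2n$ halvings, each of the form $z_{a'}+z_{a'}=z_a$. Call the last variable $z_h$.

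The vector $\bar p$ extends to a solution $\bar z$ with entries in $[0,1]$ and with $\bar z_h=n^{-9}$.

**LEMMA 7.** *Suppose that $z$ violates each equation of this additive system by at most $\eta$, and let $p$ be the corresponding subvector. Then*

$$
z_h=n^{-9}+O(\eta),\qquad\|p\|_1\ge\nu-O(n^2\eta).
$$

*If also $\|p\|_1\le\nu+\epsilon$ with $\epsilon\ge0$, then $\|z-\bar z\|_\infty=O(n^6\epsilon+n^8\eta)$.*

*Proof.* Errors in the halving chain form a geometric series, so each of its variables has error $O(\eta)$. Summing along the partial sums gives $\|Mp-b\|_1=O(n\eta)$. The entries of each window therefore sum to $1+O(n\eta)$. Since $\nu\le n$, all entries together sum to $\nu+O(n^2\eta)$. This proves the first two claims.

Write $p=p^+-p^-$ in positive and negative parts. Then

$$
2\|p^-\|_1=\|p\|_1-\sum_ap_a\le\epsilon+O(n^2\eta).
$$

The matrix $M$ has at most $n$ rows, so $\|Mp^+-b\|_1=O(n\epsilon+n^3\eta)$. Theorem 5, applied to $p^+$, gives $\|p-\bar p\|_\infty=O(n^5\epsilon+n^7\eta)$. Passing to the partial sums costs a further factor $O(n)$. ■

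The complete construction is given in FIG. 1. Weights on the same pair of facilities are added.

> **The Reduction.**
>
> **Step 1** Form the system (5) and the additive system above.
>
> **Step 2** Build the network of §5. Give each arc $e$ the weight $\lceil n^{30}\|\lambda_e\|\rceil$.
>
> **Step 3** For each index $a$ of an entry of $p$, link $y_{a0a}$ to $y_{0hh}$ with weight $n^9$. For $a={\rm out}$, increase this weight by $n^2$ and number $y_{a0a}$ as the first new facility.
>
> **Step 4** Link every new facility to each of $c_1,c_2,c_3$ with weight one.

FIG. 1. *From a Boolean Circuit to a Regular Location Problem*

**THEOREM 8.** *Fix noncollinear rational points $c_1,c_2,c_3$ in the plane. From a circuit with output $\chi\in\{0,1\}$ one can construct, in logarithmic space, a regular problem (1) of polynomial size $m$ and an integer $B$ such that*

*(i) $\psi^*\le B-2$ if $\chi=0$, and $\psi^*\ge B+2$ if $\chi=1$;*

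*(ii) $x_1^*$ is within $\|c_1-c_3\|/100$ of $g+\chi(c_1-c_3)/12$.*

*Consequently, for regular problems it is P-complete to compute $\psi^*$ with absolute error one. It is also P-complete to compute $x_1^*$ with error $\|c_1-c_3\|/40$.*

*Proof.* The problem in FIG. 1 has $O(n)$ facilities and links, and its total weight satisfies $m=\Omega(n^{30})$ and $m=O(n^{31})$. The weights have $O(\log n)$ bits. By Lemma 2, the construction takes logarithmic space.

Put $\gamma=\|c_1-c_3\|/12$ and $\ell_a(x)=\|y_{a0a}-y_{0hh}\|$. Sums over $a$ will range over the entries of $p$. The rounding in Step 2 and the links in Step 4 contribute $O(n)$ on $\mathcal T$. By (10), every $x\in\mathcal T$ satisfies

$$
\psi(x)=n^{30}\big(\psi_0+\Delta(x)\big)+n^9\sum_a\ell_a(x)+n^2\ell_{\rm out}(x)+O(n). \tag{13}
$$

Let $\bar x=x(\bar z)$ and $\Psi=n^{30}\psi_0+n^9\gamma\nu$. By Lemma 6(i), $\Delta(\bar x)=0$. By (11), $\ell_a(\bar x)=\gamma\bar p_a+O(n^{-9})$. Hence

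$$
\psi^*\le\psi(\bar x)=\Psi+\gamma\chi n^2+O(n). \tag{14}
$$

Step 4 ensures that the solution $x^*$ is unique and lies in $\mathcal T$. Comparing (13) and (14), we find

$$
n^{30}\Delta(x^*)+n^9\sum_a\ell_a(x^*)\le n^9\gamma\nu+O(n^2). \tag{15}
$$

In particular, $\Delta(x^*)=O(n^{-20})$. Lemma 6(ii) supplies a vector $z$, with subvector $p$, that violates each equation by $O(n^{-10})$. Each facility of $x^*$ is within $O(n^{-10})$ of its position in $x(z)$. Using (11) and Lemma 7, we have at $x^*$

$$
y_{a0a}-y_{0hh}=\frac{p_a}{12}(c_1-c_3)-\frac{n^{-9}}{12}(c_2-c_3)+O(n^{-10}). \tag{16}
$$

Thus $\ell_a(x^*)=\gamma|p_a|+O(n^{-9})$, and (15) gives $\|p\|_1\le\nu+O(n^{-7})$. Lemma 7 now yields $\|z-\bar z\|_\infty=O(1/n)$. Therefore

$$
\max_i\|x_i^*-\bar x_i\|=O(1/n). \tag{17}
$$

Since $\bar x_1=g+\chi(c_1-c_3)/12$ and $n$ is large, this proves (ii).

We next verify regularity. By (17) and Lemma 6(i), the links from Steps 2 and 4 have length $\Omega(1)$ at $x^*$. The vectors $c_1-c_3$ and $c_2-c_3$ are independent, so (16) shows that the links from Step 3 have length $\Omega(n^{-9})$. For large $n$, all these lengths exceed $1/m$.

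For (i), Lemma 7 gives $\|p\|_1\ge\nu-O(n^{-8})$. Hence $n^9\sum_a\ell_a(x^*)\ge n^9\gamma\nu-O(n)$. By (17), $\ell_{\rm out}(x^*)=\gamma\chi+O(1/n)$. Substituting in (13) and combining with (14), we obtain

$$
\psi^*=\Psi+\gamma\chi n^2+O(n).
$$

Take for $B$ an integer within one of $\Psi+\gamma n^2/2$. It can be computed with numbers of $O(\log n)$ bits, and (i) follows for large $n$.

Either of the stated approximations determines $\chi$; for the position, this uses $1/100+1/40<1/24$. Conversely, the ellipsoid method minimizes $\psi$ over $\mathcal T$ to any fixed absolute accuracy in polynomial time. By the strong convexity in Lemma 1, it also approximates $x_1^*$ to any fixed accuracy. The proof is complete. ■

**Remark 2.** The bounds can be made an arbitrarily small power of the size. Take disjoint copies of the new facilities of a constructed problem of size $m_0$. The optimal cost is multiplied by the number of copies, while the weights, link lengths and Hessian eigenvalues do not change. A relative error of order $1/m_0$ in the cost still determines $\chi$. Thus, for each fixed $\epsilon>0$, relative accuracy $m^{-\epsilon}$ is P-complete even when the weights, the reciprocal link lengths at the solution and the Hessian condition number there are all at most $m^\epsilon$.

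**Remark 3.** Noncollinearity is needed, unless every problem in P has a polylogarithmic time randomized parallel algorithm. If the existing facilities lie on a line, the new ones can be projected onto it. The problem then reduces to independent minimum cut problems [15]. Their capacities are unary, so they are in randomized NC [10].

## 7. Computational Consequences

We now return to the question of §1.

**COROLLARY 9.** *Suppose that a parallel method produces, on every regular problem of size $m$, a point with $\psi(x)\le\psi^*+1$ within $I(m)$ iterations.*

*(i) If $I(m)=(\log m)^{O(1)}$, then P = NC.*

*(ii) If $I(m)=m^{o(1)}$, then for every $\epsilon>0$ the circuit value problem on $T_0$ gates can be solved in parallel time $O(T_0^\epsilon)$ with polynomially many processors.*

*Proof.* Apply the reduction of Theorem 8. It uses logarithmic space and hence is in NC. Run the method for a polylogarithmic number of iterations in case (i), and for a sufficiently small power of $m$ in case (ii). Evaluate $\psi$ at each iterate with error at most $1/2$. By Theorem 8(i), some computed value is less than $B$ exactly when $\chi=0$. Each iteration and each evaluation has polylogarithmic depth, and $m=T_0^{O(1)}$. ■

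A starting point in $\mathcal T$ has optimality gap $O(m)$. So unless P = NC, no parallel method started there can guarantee to multiply the gap by at most $1-(\log m)^{-c}$ per iteration on all regular problems, for any constant $c$. On the same problems, Newton's method converges quadratically once it is within $\Omega(m^{-3})$ of the solution. The difficulty lies in reaching that neighborhood.

Theorem 5 also has a consequence for linear programming. Matrix games and positive linear programs of size $N$ can be approximated in parallel time polynomial in $\log N$ and $1/\epsilon$ [12]. Unless P = NC, the dependence on $1/\epsilon$ cannot be made polylogarithmic.

**COROLLARY 10.** *It is P-complete to approximate, with absolute error $1/N$, the value of a zero-sum game whose matrix has $N$ rational entries in $[-1,1]$.*

*Proof.* Append the equation $p_{\rm out}=1$ to (5), and write the result as $M'p=b'$. Let $\mathbf 1$ be the vector of ones and put $Q=M'-\nu^{-1}b'\mathbf 1^T$. Every probability vector $u$ satisfies $\nu Qu=M'(\nu u)-b'$.

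The game whose rows are those of $Q/2$ and $-Q/2$ has entries in $[-1,1]$ and value $\frac12\min_u\|Qu\|_\infty$. If $\chi=1$, the choice $u=\bar p/\nu$ shows that the value is zero. If $\chi=0$, Theorem 5 gives, for every $p\ge0$,

$$
1\le|p_{\rm out}-1|+|p_{\rm out}-\bar p_{\rm out}|=O(T^4)\,\|M'p-b'\|_1 .
$$

The value is then at least $T^{-c}$ for an absolute constant $c$. Repeat rows until $N>3T^c$. An approximation with error $1/N$ then determines $\chi$. Membership in P follows from linear programming. ■

## 8. Conclusion

We have shown that planar Euclidean location problems with three existing facilities and unary weights can encode arbitrary circuit computations. The answer is visible in $O(\log m)$ digits of the optimal cost, and in a constant number of digits of one optimal position. The problems have no coinciding linked facilities at the solution, and their Hessians there are polynomially conditioned. Unless P = NC, a polylogarithmic iteration guarantee is therefore out of reach for every acceleration of the Weiszfeld algorithm whose iterations parallelize.

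This is a conditional, worst-case result. It is consistent with the small iteration counts observed on random problems in [11], and it does not concern local superlinear convergence. The polynomials in the reduction have high degree, so it does not determine whether the factor $\sqrt m$ in interior point bounds is necessary. It also leaves open whether hardness persists when every link has length bounded below by a constant at the solution.
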